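# Vanishing Excitation Regulated by the Prediction Error Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prediction error is regarded as unsuitable for regulating a probing signal, because it can vanish at a wrong estimate. This paper shows that its suitability is decided by the slope at zero of the map from error to amplitude. Consider a stable minimal single-input, single-output plant of known order, with exact data and a bounded i.i.d. probe. Let the amplitude be a bounded concave function $f$, with $f(0)=0$, of a fading maximum of the prediction error. If the probe has a bounded density, the current error alone may be used. Then recursive least squares (RLS) and the normalized gradient estimator converge almost surely to the true parameter, for every bounded nominal input and initial estimate, if and only if $f'(0)=\infty$.

For a power law with exponent $\gamma\in(0,1)$, the RLS error has exact order $k^{-(1-\gamma)/(1+\gamma)}$ when the nominal input is deficient. The gradient error is $O(k^{-(1-\gamma)/(2\gamma)})$, with probing energy $O(\log k)$. After normalization, convergence extends to unstable plants under locally Lipschitz adaptive feedback. With the power law, fading memory, and projection, the gradient estimator also tolerates parameter jumps and bounded disturbances that are independent of the probe.

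**Keywords:** system identification, prediction error, parameter convergence, self-regulating excitation.

## I. Introduction

A recursive estimator may converge to a wrong model when its input is not rich enough. A probing signal prevents this, but it also perturbs the plant, so its amplitude should fall as the model improves. Since the parameter error cannot be measured, some other quantity must set the amplitude.

The obvious candidate is the prediction error. However, this error tends to zero whether or not the estimate is correct [2]. Oveissi and Goel [1] conclude that a law based on the prediction error alone cannot guarantee parameter convergence. They note that the error-driven schemes of Adetola and Guay [3] and of Cao, Hovakimyan, and Wang [4] retain a positive amplitude floor. They instead tie the amplitude to the RLS covariance, and prove convergence for stable noise-free plants. Their amplitude is nonincreasing, so it cannot rise again when the plant changes.

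This paper asks whether the prediction error really must be abandoned, and if not, which functions of it work.

A heuristic suggests the answer. A probe of amplitude $\sigma$ acting on a parameter error of size $h$ produces a prediction error $s\approx h\sigma$. The law $\sigma=f(s)$ closes a loop with gain $hf(s)/s$. If $f$ is Lipschitz, this gain falls below one while $h$ is still positive, and the probe dies out. If $f(s)=s^\gamma$ with $\gamma<1$, then the state $\sigma=0$ is repelling for every $h>0$, and the loop settles near $\sigma=h^{\gamma/(1-\gamma)}$. The amplitude thus follows the unmeasured parameter error. A proof must handle the fact that the nominal input, the feedback, and earlier or later probes can cancel the response to a given probe.

The results are a necessary and sufficient condition on a concave law $f$, exact convergence rates, and a bound under disturbances and parameter jumps. No floor, clock, or covariance enters the law. The author knows of no earlier proof of exact parameter convergence under such a law.

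Several related ideas are older.

- Excitation that diminishes on a preset schedule is classical [5], [6].
- Self-excitation through nonlinear feedback is used in [7], where the goal is stabilization.
- Vanishing non-Lipschitz dither appears in extremum seeking [8], [9]. There the measured cost distinguishes the optimum from other points, whereas a prediction error can vanish at a wrong estimate.
- Estimators that store data, such as [10], converge after a finite burst of excitation when the data are exact. Here, as in [1], the estimator is standard and only the amplitude is designed.

Section II describes the plant and the estimators, and Section III poses the problem. Section IV states the results, Section V works through two examples, and Section VI concludes. The longer proofs are in the Appendix.

## II. Mathematical Preliminaries

### A. Plant and Input

Let $d\triangleq2n$, and consider

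$$y_k=\phi_k^{\rm T}\theta+e_k,\qquad k\ge0,\tag{1}$$

where

$$\theta\triangleq[a_1\ \cdots\ a_n\ \ b_1\ \cdots\ b_n]^{\rm T},\qquad \phi_k\triangleq[-y_{k-1}\ \cdots\ -y_{k-n}\ \ u_{k-1}\ \cdots\ u_{k-n}]^{\rm T}.$$

The initial data are deterministic, and the disturbance $e_k$ is deterministic and bounded. The polynomials $A(q)=q^n+a_1q^{n-1}+\cdots+a_n$ and $B(q)=b_1q^{n-1}+\cdots+b_n$ are assumed to be coprime.

For a scalar sequence $\xi$, the regressor formed from the input $\xi_j+\sum_la_l\xi_{j-l}$ and the output $\sum_lb_l\xi_{j-l}$ equals

$$S\,[\xi_{j-1}\ \cdots\ \xi_{j-d}]^{\rm T},\tag{2}$$

where $S$ is a Sylvester matrix of $A$ and $B$. By coprimeness, $S$ is nonsingular.

The input is

$$u_k=\bar u_k+K(\hat\theta_{k+1})x_k+m_k\sigma_kw_k,\qquad x_k\triangleq[y_k\ \ \phi_k^{\rm T}]^{\rm T}.\tag{3}$$

Here $\bar u_k$ is a bounded deterministic nominal input, and $\hat\theta_{k+1}$ is the estimate after $y_k$ is measured. The $w_k$ are i.i.d. with zero mean, unit variance, and $|w_k|\le\bar w$. Let $\mathcal H_k$ be the $\sigma$-field generated by $w_0,\dots,w_{k-1}$. Two configurations are considered.

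- **Open loop.** The plant is asymptotically stable, $K=0$, and $m_k=1$. With $e=0$, this is the setting of [1].
- **Closed loop.** The plant may be unstable, $K$ is any locally Lipschitz map on $\mathbb R^d$, and $m_k=(1+\|\phi_k\|^2)^{1/2}$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on neither time nor the sample path. The constants implied by $O(\cdot)$ and $\asymp$ may depend on the path.

### B. Recursive Estimators

Define $\psi_k\triangleq\phi_k/m_k$ and the *prediction error* $z_k\triangleq(y_k-\phi_k^{\rm T}\hat\theta_k)/m_k$. The estimate is updated by

$$\hat\theta_{k+1}=\hat\theta_k+\frac{P_k\psi_k}{1+\psi_k^{\rm T}P_k\psi_k}\,z_k.\tag{4}$$

For *RLS*, $P_0\succ0$ and $P_{k+1}^{-1}=P_k^{-1}+\psi_k\psi_k^{\rm T}$. For the *gradient estimator*, $P_k\equiv\mu I$ with $\mu>0$. Write

$$\tilde\theta_k\triangleq\theta-\hat\theta_k,\quad h_k\triangleq\|\tilde\theta_k\|,\quad V_k\triangleq\tilde\theta_k^{\rm T}P_k^{-1}\tilde\theta_k,\quad p_k\triangleq\lambda_{\max}(P_k),\quad E_k\triangleq\sum_{i<k}\sigma_i^2.$$

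The following facts are standard [11].

**Lemma II.1.** *Let $e=0$ and let $\sigma_k$ be uniformly bounded. For either estimator and either configuration, and for all probe values in $[-\bar w,\bar w]$,*

$$\|\psi_k\|+\|\hat\theta_k\|\le C,\qquad m_{k+1}\le Cm_k,\qquad\|\hat\theta_{k+1}-\hat\theta_k\|\le C|z_k|.\tag{5}$$

*Moreover, $V_k$ is nonincreasing, $\sum_{i\ge k}z_i^2\le CV_k$, and $h_k$ converges. For RLS, $V_k\le Ch_k$ and $h_k\le Cp_k$.*

*Proof.* Substituting $z_k=\psi_k^{\rm T}\tilde\theta_k$ into (4) gives
$$V_k-V_{k+1}\ge \frac{z_k^2}{1+\psi_k^{\rm T}P_k\psi_k}.$$
The vector $\psi_k$ is bounded, by stability in open loop and by normalization in closed loop. Since $P_k\preceq P_0$, the bounds on $\hat\theta_k$, its increments, and $\sum z_i^2$ follow. Then (1) and (3) give $|y_k|+|u_k|\le Cm_k$, and hence $m_{k+1}\le Cm_k$.

For the gradient estimator, $h_k^2=\mu V_k$. For RLS, $P_k$ decreases to a limit and $P_k^{-1}\tilde\theta_k=P_0^{-1}\tilde\theta_0$. These facts give the remaining claims. ∎

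### C. Probing Energy Needed for Convergence

**Definition II.1.** Consider the open loop with $e=0$, and let $\bar\phi_k$ be the regressor obtained with $\sigma\equiv0$.

- The experiment is *deficient for RLS* if some $v$ satisfies $\sum_k(v^{\rm T}\bar\phi_k)^2<\infty$ and $v^{\rm T}P_0^{-1}\tilde\theta_0\ne0$.
- It is *deficient for the gradient estimator* if $\bar u=0$ and $\tilde\theta_0\ne0$.

A multisine with fewer than $n$ tones confines the steady-state regressor to a proper subspace. It therefore gives an experiment that is deficient for RLS for almost every $\hat\theta_0$.

**Proposition II.1.** *Consider the open loop with $e=0$, and let $\sigma_k$ be uniformly bounded and $\mathcal H_k$-measurable.*

*(a) In a deficient experiment, on every sample path, $V_k\ge c/(1+E_k)$ for RLS, and $h_k\ge c\exp(-CE_k)$ for the gradient estimator.*

*(b) For RLS, $p_k=O(1/E_k)$ almost surely on the event $E_k/\log k\to\infty$.*

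*Proof.* See Appendix A.

Part (b) is an excitation estimate of the kind developed in [5], [6]. It is proved here for completeness.

## III. Error-Driven Regulation Problem

Fix $\rho\in[0,1)$, and let

$$\sigma_k=f(s_k),\qquad s_k=\max\{\rho s_{k-1},|z_k|\},\qquad s_0=\max\{1,|z_0|\}.\tag{6}$$

For $\rho=0$, the law is simply $\sigma_k=f(|z_k|)$ for $k\ge1$. **Whenever $\rho=0$, the probe is assumed to have a bounded density.** For $\rho>0$, discrete probes such as random signs are allowed.

Call $f\colon[0,\infty)\to[0,\infty)$ *admissible* if it is continuous, bounded, concave, not identically zero, and satisfies $f(0)=0$. Such a function is nondecreasing and satisfies
$$f(Ms)\le\max\{1,M\}f(s).$$
Its slope at zero is $f'(0)\triangleq\lim_{s\downarrow0}f(s)/s\in(0,\infty]$.

When $e=0$, the inequality $s_j^2\le\rho^2s_{j-1}^2+z_j^2$ and Lemma II.1 give

$$\sum_{j\ge2k}s_j^2\le C(V_k+\rho^{2k}),\qquad k\ge1.\tag{7}$$

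Thus $\sigma_k\to0$ for every admissible $f$. The issue is whether it does so too early.

**Problem III.1.** For $e=0$, determine the admissible functions $f$ for which (6) gives $\hat\theta_k\to\theta$ almost surely, for every bounded nominal input and every initial estimate.

## IV. Error-Driven Excitation

Call a time $k$ *live* if $s_k>0$ or $h_{k+1}=0$. At a live time, define the *loop gain*

$$\Gamma_k\triangleq h_{k+1}f(s_k)/s_k,$$

with $\Gamma_k\triangleq0$ if $h_{k+1}=0$. The first result shows that a large loop gain amplifies $s_k$ within $d$ steps, with probability bounded away from zero.

**Proposition IV.1.** *Let $f$ be admissible. Consider any estimator that is a causal function of the data and satisfies (5), with $e$ not necessarily zero. For each live time $k$, there are a stopping time $k^+\in\{k+1,\dots,k+d\}$ and $\mathcal H_{k+1}$-measurable variables $\chi_k\in\{0,1\}$ and $Y_k\ge0$ such that, almost surely, $k^+$ is live and*

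$$s_{k^+}=\max_{k<j\le k^+}s_j\ \ge\ \exp(-Y_k)\big(\min\{\Gamma_k,\Gamma_k^{1/d}\}\big)^{\chi_k}s_k,\tag{8}$$

$$\mathbb P(\chi_k=1\mid\mathcal H_k)\ge\eta,\qquad\mathbb E[Y_k^2\mid\mathcal H_k]\le C.\tag{9}$$

*The constants $\eta>0$ and $C$ depend on $f$ only through an upper bound on $f$ and the constant in (5).*

*Proof.* See Appendix B.

This proposition leads to the solution of Problem III.1.

**Theorem 1.** *Let $e=0$, let $f$ be admissible, and use either estimator.*

*(a) In either configuration, almost surely,*
$$\lim_{k\to\infty}\|\tilde\theta_k\|\le C/f'(0),$$
*where $C$ depends on $f$ only through an upper bound on $f$. In particular, $\hat\theta_k\to\theta$ almost surely if $f'(0)=\infty$.*

*(b) If $f'(0)<\infty$ and the experiment is deficient, then $\lim_k\|\tilde\theta_k\|>0$ on every sample path.*

*(c) In closed loop, suppose that $f'(0)=\infty$ and that $u_k=K(\theta)x_k$ makes the recursion for $\phi_k$ asymptotically stable. Then, almost surely, $\phi_k$ is bounded, $m_k\sigma_k\to0$, and $\phi_k-\phi_k^*\to0$. Here $\phi_k^*$ is the regressor under the ideal input $\bar u_k+K(\theta)x_k$.*

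*Proof.* See Appendix C.

For the remaining results, let

$$f(s)=\bar\sigma\min\{s,1\}^\gamma,\qquad\bar\sigma>0,\quad0<\gamma<1,\tag{10}$$

and define $r\triangleq2/(1-\gamma)$ and $\nu\triangleq(1-\gamma)/(1+\gamma)$.

**Theorem 2.** *Let $e=0$, and let $f$ be given by (10). The following hold almost surely.*

*(a) For RLS in a deficient experiment,*
$$\|\tilde\theta_k\|\asymp p_k\asymp k^{-\nu},\qquad E_k\asymp k^{\nu}.$$

*(b) For the gradient estimator in either configuration,*
$$\|\tilde\theta_k\|=O\big(k^{-(1-\gamma)/(2\gamma)}\big),\qquad E_k=O(\log k).$$
*Both orders are exact in a deficient experiment.*

*Proof.* See Appendix D.

**Remark 1.** In Theorem 2(a), the root-mean-square amplitude satisfies $(E_k/k)^{1/2}\asymp p_k^\beta$ with $\beta=\gamma/(1-\gamma)$. On average, therefore, (6) reproduces the covariance law of [1] without reading the covariance.

By Proposition II.1(a), RLS in a deficient experiment needs energy at least of order $1/\varepsilon$ to reach accuracy $\varepsilon$. This holds for every bounded amplitude law, including that of [1], and (10) attains this order. With the gradient estimator, (10) reaches the same accuracy with energy $O(\log(1/\varepsilon))$.

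The next result shows that, under (10), small prediction errors do imply small parameter errors in a cumulative sense.

**Proposition IV.2.** *Under the hypotheses of Proposition IV.1, let $\rho>0$ and let $f$ be given by (10). For all $0\le t<t'$,*

$$\mathbb E\sum_{k=t}^{t'-1}\|\tilde\theta_k\|^r\le C\Big(\log(2+t)+\mathbb E\sum_{k=t}^{t'-1}s_k^2\Big).\tag{11}$$

*In particular, $\mathbb E\sum_{k<T}\|\tilde\theta_k\|^r\le C\big(1+\mathbb E\sum_{k<T}z_k^2\big)$.*

*Proof.* See Appendix E.

Now replace $\theta$ in (1) by a deterministic sequence $\theta_k$ in a compact set $\Theta_0$ of coprime plants. Let $\mathcal J\triangleq\{t\ge1:\theta_t\ne\theta_{t-1}\}$. The estimator is given only a compact convex set $\Theta$ containing $\Theta_0$ and $\hat\theta_0$. The set $\Theta$ may contain plants that are not coprime.

**Theorem 3.** *Consider the closed loop with $\rho>0$ and $f$ given by (10). Follow each gradient update by Euclidean projection onto $\Theta$. If $|e_k|\le\bar e$, then, for all $T\ge1$,*

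$$\mathbb E\sum_{k<T}\Big(\|\theta_k-\hat\theta_k\|^{2/(1-\gamma)}+\sigma_k^{2/\gamma}\Big)\le C\Big(1+\sum_{k<T}e_k^2+\sum_{t\in\mathcal J,\ t<T}\log(2+t)\Big).$$

*The constant depends on the sequences $e_k$ and $\theta_k$ only through $\bar e$ and $\Theta_0$. If $\mathcal J$ is finite and $\sum e_k^2<\infty$, then $\theta_k-\hat\theta_k\to0$ and $\sigma_k\to0$ almost surely.*

*Proof.* See Appendix F.

**Remark 2.** By conditioning, Theorem 3 covers random bounded disturbances and jumps that are independent of the probe. Suppose there are no jumps and the disturbance has root-mean-square level $\varepsilon$. In the time-averaged moments above, the parameter error is then $O(\varepsilon^{1-\gamma})$ and $\sigma_k$ is $O(\varepsilon^\gamma)$, although the law does not use $\varepsilon$. The theorem does not assert that the amplitude vanishes under persistent noise, or that $m_k$ is bounded.

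## V. Examples

The examples in this section are analytical.

**Example V.1.** *Proportional and cube-root laws.* Consider the open-loop plant and nominal input used in [1],

$$y_k=\frac{0.5q^2-0.2q+0.1}{q^3-0.8q^2-0.03q+0.09}\,u_k,\qquad\bar u_k=\sin(0.3k)+\sin(0.75k+0.4).$$

The poles are real and the zeros are not, so $A$ and $B$ are coprime. Since there are two tones and $n=3$, the experiment is deficient for RLS for almost every $\hat\theta_0$. Fix such a $\hat\theta_0$, let $\rho=0$, and let $w_k$ be uniform on $[-\sqrt3,\sqrt3]$.

With $\sigma_k=\min\{0.5,g|z_k|\}$, RLS converges to a wrong model for every gain $g>0$. With $\sigma_k=0.5\min\{1,|z_k|\}^{1/3}$, the RLS error has order $k^{-1/2}$ and the probing energy has order $k^{1/2}$. The same law gives the gradient estimator an error $O(1/k)$ with energy $O(\log k)$. ◇

**Example V.2.** *The assumptions on the probe.* First consider the open loop with $\rho=0$, $\bar u=e=0$, and $\phi_0=0$. If $w_0=0$, then all inputs and outputs remain zero. A probe with an atom at zero therefore fails with positive probability, so the density assumption cannot simply be omitted.

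Next consider Theorem 3 with $K=0$, $\bar u=0$, and no jumps. Let $\hat\theta_0\ne\theta$ describe a stable plant, and allow the probe-dependent disturbance $e_k=\phi_k^{\rm T}(\hat\theta_0-\theta)$. Then $z_k\equiv0$, and the estimate never moves. The data are those of a stable plant with a geometrically decaying $\sigma_k$, so $\sum e_k^2<\infty$. Independence of the disturbance and the probe is thus essential. In particular, Theorem 3 fails for every deterministic probe. ◇

## VI. Conclusions

For minimal plants with exact data and a random probe, the prediction error alone can regulate excitation. Among admissible laws, infinite slope at zero is necessary and sufficient for parameter convergence in all open-loop experiments. Power laws give explicit rates and order-optimal probing energy in deficient experiments. With fading memory and a projected gradient estimator, they also restore the estimate after the plant changes.

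Multi-input plants and continuously drifting parameters are not covered, and remain to be studied.

## Appendix

### A. Proof of Proposition II.1

(a) Stability gives $\sum_{i<k}\|\phi_i-\bar\phi_i\|^2\le CE_k$. For RLS, the vector $v$ in Definition II.1 therefore satisfies $v^{\rm T}P_k^{-1}v\le C(1+E_k)$. By the Cauchy–Schwarz inequality,

$$0<(v^{\rm T}P_0^{-1}\tilde\theta_0)^2=(v^{\rm T}P_k^{-1}\tilde\theta_k)^2\le C(1+E_k)V_k.$$

For the gradient estimator, $\tilde\theta_{k+1}=(I+\mu\phi_k\phi_k^{\rm T})^{-1}\tilde\theta_k$, so

$$h_k\ge h_{k+1}\ge\exp(-\mu\|\phi_k\|^2)\,h_k.\tag{12}$$

Since $\bar u=0$, we have $\sum_{i<k}\|\phi_i\|^2\le C(1+E_k)$, and the claim follows.

(b) Let $\mathbf u_i\triangleq[u_{i-1}\ \cdots\ u_{i-d}]^{\rm T}$. All sums below run over $d\le i<k$. By (1) and (2),
$$\phi_i+a_1\phi_{i-1}+\cdots+a_n\phi_{i-n}=S\mathbf u_i.$$
Hence $\lambda_{\min}(P_k^{-1})\ge c\lambda_{\min}(\sum\mathbf u_i\mathbf u_i^{\rm T})$.

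Write $\mathbf u_i=\bar{\mathbf u}_i+\boldsymbol\omega_i$, where $\boldsymbol\omega_i$ stacks the probes $\omega_j\triangleq\sigma_jw_j$. The martingales $\sum(\omega_i^2-\sigma_i^2)$ and $\sum\omega_i\omega_{i-l}$, for $1\le l<d$, have predictable variation at most $CE_k$. They are therefore $o(E_k)$ almost surely when $E_k\to\infty$, so that
$$\sum\boldsymbol\omega_i\boldsymbol\omega_i^{\rm T}=E_k(I+o(1)).$$

The matrix $R_k\triangleq I+\sum\bar{\mathbf u}_i\bar{\mathbf u}_i^{\rm T}$ is deterministic. Each entry of $R_k^{-1/2}\sum\bar{\mathbf u}_i\boldsymbol\omega_i^{\rm T}$ is a combination of the $\omega_j$ with deterministic weights whose squares sum to at most one. By Azuma's inequality and the Borel–Cantelli lemma, each entry is almost surely $O(\sqrt{\log k})$.

Thus, for large $k$ and every unit vector $v$, with $D\triangleq v^{\rm T}R_kv$,

$$\sum(v^{\rm T}\mathbf u_i)^2\ge D-1-C\sqrt{D\log k}+(1-o(1))E_k\ge(1-o(1))E_k-C\log k.$$

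This proves (b). ∎

### B. Proof of Proposition IV.1

By (5), $h_k$ and $s_k$ are bounded, and $\|x_k\|\le Cm_k$. Fix $w_0,\dots,w_{k-1}$, and put $\Lambda\triangleq\min\{\Gamma_k,\Gamma_k^{1/d}\}$. Suppose first that $h_{k+1}>0$, so that $s_k>0$ and $\Lambda>0$.

*Step 1: two different probes cannot both give small errors.* Let $M\ge0$ and $\delta\in(0,1]$. Consider two continuations $(w_k,\dots,w_{k+d-1})$ and $(w_k',\dots,w_{k+d-1}')$ with $|w_k-w_k'|\ge\delta$. Suppose that both give $\max_{1\le j\le d}s_{k+j}\le Ms_k$. The claim is that

$$M\ge c_0\delta^d\Lambda\tag{13}$$

for a constant $c_0\in(0,1]$.

This is immediate if $M\ge\Gamma_k$. Assume therefore that $M<\Gamma_k$, which gives $Ms_k\le C\sigma_k$.

Let $\Delta$ denote the difference between the two continuations. Put $M_+\triangleq\max\{1,M\}$ and $v\triangleq\tilde\theta_{k+1}$, and note that $v$ is common to both. On each continuation, for $1\le j\le d$, (5) and the concavity of $f$ give

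$$\|\hat\theta_{k+j}-\hat\theta_{k+1}\|\le CMs_k,\qquad m_{k+j}+\|x_{k+j}\|\le Cm_k,\qquad\sigma_{k+j}\le M_+\sigma_k.\tag{14}$$

Since $m_{k+j}z_{k+j}=\phi_{k+j}^{\rm T}\tilde\theta_{k+j}+e_{k+j}$, it follows that $|v^{\rm T}\phi_{k+j}+e_{k+j}|\le Cm_kMs_k$. The disturbance cancels on subtraction, leaving

$$|v^{\rm T}\Delta\phi_{k+j}|\le Cm_kMs_k,\qquad1\le j\le d.\tag{15}$$

Next, (3), (14), the Lipschitz property of $K$, and $Ms_k\le C\sigma_k$ give

$$|\Delta u_{k+j}|\le C\|\Delta\phi_{k+j}\|+CM_+m_k\sigma_k,\qquad0\le j<d.$$

Since $\Delta\phi_k=0$ and $\Delta y_{k+j}=\theta^{\rm T}\Delta\phi_{k+j}$, induction yields $|\Delta u_{k+j}|\le CM_+m_k\sigma_k$ for $0\le j<d$.

Define $\xi_j=0$ for $j<0$, and $\xi_j+\sum_la_l\xi_{j-l}=\Delta u_{k+j}$ for $0\le j<d$. Then $\Delta y_{k+j}=\sum_lb_l\xi_{j-l}$, because both sides solve the same recursion from zero initial data. By (2),

$$[v^{\rm T}\Delta\phi_{k+1}\ \cdots\ v^{\rm T}\Delta\phi_{k+d}]^{\rm T}=\Xi S^{\rm T}v,\qquad\Xi\triangleq[\xi_{j-l}]_{j,l=1}^d.$$

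The matrix $\Xi$ is lower triangular, and its entries have modulus at most $CM_+m_k\sigma_k$. Its diagonal entries equal $\Delta u_k$, and $|\Delta u_k|\ge\delta m_k\sigma_k$. Cramer's rule gives

$$\|\Xi^{-1}\|\le\frac{CM_+^{d-1}}{\delta^dm_k\sigma_k}.$$

Combining this bound with (15) and the invertibility of $S$ gives $\delta^d\Gamma_k\le C\max\{M,M^d\}$. Considering $M\le1$ and $M>1$ separately proves (13).

*Step 2: the stopping time.* Given $w_0,\dots,w_k$, let $M_k$ be the essential infimum, over the later probes, of $\max_{1\le j\le d}s_{k+j}/s_k$. By Fubini's theorem, $M_k$ is $\mathcal H_{k+1}$-measurable, and this maximum is almost surely at least $M_k$.

Let $k^+$ be the first $j>k$ with $s_j\ge M_ks_k$, capped at $k+d$. It is a stopping time, and almost surely
$$s_{k^+}=\max_{k<j\le k^+}s_j\ge M_ks_k.$$

Put $U_k\triangleq\min\{1,(M_k/(c_0\Lambda))^{1/d}\}$, so that $s_{k^+}\ge c_0U_k^d\Lambda s_k$. Any value of $w_k$ for which $U_k<\delta$ has a continuation whose maximal ratio is below $c_0\delta^d\Lambda$. By (13), any two such values differ by less than $\delta$. Therefore

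$$\mathbb P(U_k<\delta\mid\mathcal H_k)\le Q(\delta)\triangleq\sup_x\mathbb P(x\le w_0\le x+\delta).$$

The supremum is attained, and a variable confined to an interval of length one has variance at most $1/4$. Hence $Q(1)<1$.

*Step 3: the variables $\chi_k$ and $Y_k$.* If $\rho>0$, let $\chi_k$ be the indicator of $U_k=1$, and let $\exp(-Y_k)=\min\{c_0,\rho\}$. Since $s_{k^+}\ge s_{k+1}\ge\rho s_k$, both (8) and (9) hold, with $\eta=1-Q(1)$.

If $\rho=0$, let $\chi_k=1$ and $\exp(-Y_k)=c_0U_k^d$. The bounded density gives $Q(\delta)\le C\delta$, so $Y_k$ has a uniform exponential conditional tail. Again (8) and (9) hold. In both cases, $s_{k^+}>0$ almost surely.

Finally, if $h_{k+1}=0$, take $k^+=k+1$, $\chi_k=1$, and $Y_k=0$. Either $s_{k+1}>0$, or else $z_{k+1}=0$ and thus $h_{k+2}=0$. So $k^+$ is live, and (8) is trivial. ∎

### C. Proof of Theorem 1

Define $\tau_0\triangleq0$ and $\tau_{i+1}\triangleq\tau_i^+$, so that $i\le\tau_i\le di$. The variables $\chi_{\tau_i}$ and $Y_{\tau_i}$ are $\mathcal H_{\tau_{i+1}}$-measurable. By (9) and the martingale strong law, there is a constant $C_1>0$ such that, almost surely,

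$$\sum_{i<N}\chi_{\tau_i}\ge(\eta-o(1))N,\qquad\sum_{N\le i<2N}\chi_{\tau_i}\ge(\eta-o(1))N,\qquad\sum_{i<N}Y_{\tau_i}\le(C_1+o(1))N.\tag{16}$$

(a) Let $h_\infty\triangleq\lim h_k$, and consider the event $h_\infty>0$. On this event, no $h_k$ vanishes, so every $s_{\tau_i}$ is almost surely positive. Since $s_k\to0$ by (7),
$$\Gamma_{\tau_i}\to\Gamma_\infty\triangleq h_\infty f'(0).$$
If $\Gamma_\infty>\exp(dC_1/\eta)$, then (8) and (16) give

$$\liminf_{N\to\infty}\frac{\log s_{\tau_N}}N\ge\frac\eta d\log\Gamma_\infty-C_1>0.$$

This contradicts $s_k\to0$. Hence $h_\infty\le\exp(dC_1/\eta)/f'(0)$ almost surely.

(b) Concavity gives $\sigma_k\le f'(0)s_k$, so $E_k$ is bounded by (7). Proposition II.1(a), together with $V_k\le Ch_k$ for RLS, gives $h_\infty>0$.

(c) Let $F$ be the stable matrix of the ideal loop, and let $\mathbf b$ be its input vector. By (a), the continuity of $K$, and $\sigma_k\to0$,

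$$\phi_{k+1}=F\phi_k+\mathbf b\bar u_k+o(1+\|\phi_k\|).$$

In a norm for which $F$ is a strict contraction, this shows that $\phi_k$ is bounded. The last term is then $o(1)$, and the remaining claims follow. ∎

### D. Proof of Theorem 2

At a live time, define $L_k\triangleq\log^+(h_{k+1}s_k^{\gamma-1})$, with $L_k\triangleq0$ if $h_{k+1}=0$. Then

$$h_{k+1}^r\le\exp(rL_k)\,s_k^2.\tag{17}$$

*Step 1: the logarithmic gain contracts.* This step uses only (10) and the hypotheses of Proposition IV.1. By (5) and the equality in (8),

$$h_j\le h_{k+1}+Cs_{k^+},\qquad k<j\le k^++1.\tag{18}$$

With $\alpha\triangleq(1-\gamma)/d$, the claim is that

$$L_{k^+}\le(1-\alpha\chi_k)L_k+Y_k+C.\tag{19}$$

If $h_{k+1}=0$, then (18) gives $L_{k^+}\le C$. Otherwise, put $g\triangleq h_{k+1}s_k^{\gamma-1}$. Since $s_k$ is bounded, $\Gamma_k\ge cg$. By (18) and (8),

$$h_{k^++1}s_{k^+}^{\gamma-1}\le C+C\exp(Y_k)\,g\,\big(\min\{g,g^{1/d}\}\big)^{-(1-\gamma)\chi_k}.$$

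The right side is at most $C\exp(Y_k)$ if $g\le1$, and at most $C\exp(Y_k)g^{1-\alpha\chi_k}$ if $g>1$. This proves (19).

*Step 2: upper bounds.* Summing (19) along the times $\tau_i$ and using (16) gives, almost surely for large $N$,
$$\sum_{i<2N}\chi_{\tau_i}L_{\tau_i}\le CN.$$
At least $\eta N/2$ indices $i\in[N,2N)$ have $\chi_{\tau_i}=1$. Consequently, at least $\eta N/4$ indices in that range have $L_{\tau_i}\le C$. For these indices, (17) gives $s_{\tau_i}^2\ge ch_{\tau_i+1}^r$, and $N\le\tau_i<2dN$.

Let $\kappa\triangleq r$ for RLS and $\kappa\triangleq r/2$ for the gradient estimator. In both cases, $\kappa>1$ and $h_j^r\ge cV_j^\kappa$. Taking $N=2k$, and using (7) and the monotonicity of $V_j$, gives

$$kV_{4dk}^\kappa\le C\sum_{j\ge2k}s_j^2\le C(V_k+\rho^{2k})$$

for all large $k$.

Put $k_l\triangleq(4d)^l$ and $Z_l\triangleq k_l^{1/(\kappa-1)}V_{k_l}$. The last inequality gives $Z_{l+1}^\kappa\le C(Z_l+1)$ for large $l$, so $Z_l$ is bounded. By monotonicity,

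$$V_k=O\big(k^{-1/(\kappa-1)}\big).$$

The exponent $1/(\kappa-1)$ equals $\nu$ for RLS and $(1-\gamma)/\gamma$ for the gradient estimator.

Hölder's inequality and (7) now give

$$E_{4k}-E_{2k}\le Ck^{1-\gamma}(V_k+\rho^{2k})^\gamma.$$

This is $O(k^\nu)$ for RLS, since $1-\gamma-\gamma\nu=\nu$. It is $O(1)$ for the gradient estimator. Summing over dyadic intervals gives $E_k=O(k^\nu)$ and $E_k=O(\log k)$, respectively. Since $h_k^2=\mu V_k$ for the gradient estimator, the upper bounds in (b) follow.

*Step 3: exact orders for RLS.* By Proposition II.1(a), $V_k(1+E_k)\ge c$. Together with Step 2, this gives $V_k\asymp k^{-\nu}$ and $E_k\asymp k^\nu$. Proposition II.1(b) then gives $p_k=O(k^{-\nu})$. The inequalities $V_k\le Ch_k$ and $h_k\le Cp_k$ complete the proof of (a).

*Step 4: exact orders for the gradient estimator.* Let the experiment be deficient. Proposition II.1(a) and Step 2 give $E_k\asymp\log k$.

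Since $\phi_k\to0$, (12) shows that $h_k>0$ and $h_{k+1}/h_k\to1$. Consequently, for every $\lambda\in(0,1)$ and $\zeta>0$,

$$\lambda^k+\sum_{i\le k}\lambda^{k-i}h_i^\zeta=O(h_k^\zeta).\tag{20}$$

Let $X_k\triangleq\max_{i\le k}s_i/h_i^{r/2}$. Stability and $\bar u=0$ give
$$\|\phi_k\|\le C\lambda^k+C\sum_{i<k}\lambda^{k-i}s_i^\gamma$$
for some $\lambda\in(\rho,1)$. By (20) and the identity $1+\gamma r/2=r/2$,

$$|z_k|\le h_k\|\phi_k\|=O\big(h_k^{r/2}(1+X_k^\gamma)\big).$$

By (6) and (20), $s_k$ obeys the same bound. Hence $X_k=O(1+X_k^\gamma)$, so $X_k$ is bounded.

It follows that $h_k^2-h_{k+1}^2\le2\mu z_k^2=O(h_k^r)$, and thus $h_{k+1}^{2-r}-h_k^{2-r}=O(1)$. Therefore $h_k^{2-r}=O(k)$. Since $r-2=2\gamma/(1-\gamma)$, this is the matching lower bound. ∎

### E. Proof of Proposition IV.2

Since $\rho>0$, every time is live, and the variables $Y_k$ of Appendix B are bounded by a constant. Define

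$$W_k\triangleq h_{k+1}^r\log(1+L_k).$$

Write $(h,s,L)$ for $(h_{k+1},s_k,L_k)$, and use primes for the same quantities at time $k^+$. By (19), (9), and $\log(1+x)\le x$,

$$\mathbb E[\log(1+L')\mid\mathcal H_k]\le\log(1+L)-\alpha\eta+\frac C{1+L}.\tag{21}$$

By (18), $h'^r-h^r\le Ch'^{r-1}s'$. If $L'>0$, then
$$s'=(h'\exp(-L'))^{r/2}\le Ch'\exp(-L'),$$
because $r>2$ and $h'$ is bounded. Hence

$$(h'^r-h^r)\log(1+L')\le\frac{Ch'^r}{1+L'},\tag{22}$$

and this is trivially true when $L'=0$.

For every $\epsilon>0$, separating the cases $1+L\ge1/\epsilon$ and $1+L<1/\epsilon$ and using (17) gives

$$\frac{h^r}{1+L}\le\epsilon h^r+C_\epsilon s^2.$$

The same holds with primes, and (18) gives $h'^r\le C(h^r+s'^2)$. Combining these bounds with (21) and (22), and choosing $\epsilon$ small, yields

$$\mathbb E[W_{k^+}\mid\mathcal H_k]\le W_k-\tfrac12\alpha\eta\,h_{k+1}^r+C\,\mathbb E[s_k^2+s_{k^+}^2\mid\mathcal H_k].\tag{23}$$

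Restart the times $\tau_i$ at $\tau_0=t$, and let $\iota$ be the first index with $\tau_\iota\ge t'-d$. Then $\iota$ is a bounded stopping index, and $\tau_{i+1}<t'$ for $i<\iota$. Since $s_t\ge\rho^t$, we have $W_t\le C\log(2+t)$. Summing (23) gives

$$\mathbb E\sum_{i<\iota}h_{\tau_i+1}^r\le C\Big(\log(2+t)+\mathbb E\sum_{k=t}^{t'-1}s_k^2\Big).$$

By (18), $h_k^r\le C(h_{\tau_i+1}^r+s_{\tau_{i+1}}^2)$ for $\tau_i<k\le\tau_{i+1}$. These intervals have length at most $d$, and they cover all but at most $d+1$ points of $[t,t')$. Since $h_k$ is bounded, (11) follows.

The final claim follows from (11) and

$$\sum_{k<T}s_k^2\le C\Big(1+\sum_{k<T}z_k^2\Big),\tag{24}$$

which is a consequence of (6). ∎

### F. Proof of Theorem 3

Projection onto $\Theta$ is nonexpansive and keeps the estimate bounded, so (5) holds. Let
$$\mu_k\triangleq\frac{\mu}{1+\mu\|\psi_k\|^2}\in\Big[\frac{\mu}{1+\mu},\,\mu\Big].$$
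Using $\psi_k^{\rm T}(\theta_k-\hat\theta_k)=z_k-e_k/m_k$ and $\mu_k\|\psi_k\|^2\le1$ gives

$$\|\theta_k-\hat\theta_{k+1}\|^2-\|\theta_k-\hat\theta_k\|^2\le-\mu_kz_k^2+2\mu_k|z_ke_k|\le-\tfrac12\mu_kz_k^2+2\mu e_k^2.$$

Each jump increases the squared parameter error by at most $(\operatorname{diam}\Theta)^2$. Summing and applying (24) gives, on every sample path,

$$\sum_{k<T}s_k^2\le C\Big(1+\sum_{k<T}e_k^2+|\mathcal J\cap[1,T)|\Big).\tag{25}$$

Since $\sigma_k^{2/\gamma}\le Cs_k^2$, this bounds the amplitude term.

Split $[0,T)$ into maximal intervals $[t,t')$ on which $\theta_k$ is constant. The proof of (11) uses the plant equation only at times in $[t,t')$, because the two continuations in Appendix B share their earlier data. Its constants are uniform over $\Theta_0$, since $\|\theta\|$ and $\|S^{-1}\|$ are bounded there. Thus (11) holds on each interval. Summing over the intervals and applying (25) proves the stated bound.

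If $\mathcal J$ is finite and $\sum e_k^2<\infty$, then the bound is uniform in $T$. The corresponding infinite series is therefore almost surely finite, and its terms tend to zero. ∎

## References

[1] P. Oveissi and A. Goel, "Asymptotically vanishing excitation without loss of parameter convergence," arXiv:2610.12353, 2026.

[2] A. Goel, A. L. Bruce, and D. S. Bernstein, "Recursive least squares with variable-direction forgetting: Compensating for the loss of persistency," *IEEE Control Systems Magazine*, vol. 40, no. 4, pp. 80–102, 2020.

[3] V. Adetola and M. Guay, "Excitation signal design for parameter convergence in adaptive control of linearizable systems," in *Proc. 45th IEEE Conference on Decision and Control*, 2006, pp. 447–452.

[4] C. Cao, N. Hovakimyan, and J. Wang, "Intelligent excitation for adaptive control with unknown parameters in reference input," *IEEE Transactions on Automatic Control*, vol. 52, no. 8, pp. 1525–1532, 2007.

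[5] T. L. Lai and C. Z. Wei, "On the concept of excitation in least squares identification and adaptive control," *Stochastics*, vol. 16, 1986.

[6] H.-F. Chen and L. Guo, *Identification and Stochastic Adaptive Control*. Birkhäuser, 1991.

[7] G. Kreisselmeier, "An indirect adaptive controller with a self-excitation capability," *IEEE Transactions on Automatic Control*, vol. 34, 1989.

[8] A. Scheinker and M. Krstić, "Non-$C^2$ Lie bracket averaging for nonsmooth extremum seekers," *Journal of Dynamic Systems, Measurement, and Control*, vol. 136, 2014.

[9] V. Grushkovskaya, A. Zuyev, and C. Ebenbauer, "On a class of generating vector fields for the extremum seeking problem: Lie bracket approximation and stability properties," *Automatica*, vol. 94, 2018.

[10] A. Parikh, R. Kamalapurkar, and W. E. Dixon, "Integral concurrent learning: Adaptive control with parameter convergence without PE or state derivatives," arXiv:1512.03464, 2015.

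[11] G. C. Goodwin and K. S. Sin, *Adaptive Filtering Prediction and Control*. Prentice-Hall, 1984.
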